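# Learning bounded-degree monotone polytrees with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that properly learns monotone binary polytrees of bounded in-degree when any number of their variables are hidden. The learner is told neither the skeleton nor which hidden variables exist, and no faithfulness, positivity or edge-strength condition is assumed. The class contains noisy-OR and logistic polytrees and all two-state latent trees. With $n$ observed variables and in-degree $d$, the algorithm reaches KL error $\varepsilon$ using $(n/\varepsilon)^{O(d)}$ samples and time. For statistical-query algorithms, we show that the exponent must be linear in $d$, and that polynomial complexity is impossible if monotonicity is dropped or hidden variables may take three values.

## 1 Introduction

In distribution learning, one receives independent samples from an unknown distribution $P$ and must return a distribution close to it. A basic goal is to find structured families for which polynomially many samples and polynomial time suffice.

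A *Bayes net* generates each variable from its parents in a directed acyclic graph, using a conditional probability table. It is a *$d$-polytree* if its underlying undirected graph, the *skeleton*, is a forest and every vertex has at most $d$ parents. Fully observed 1-polytrees are learned by the Chow–Liu algorithm (Chow and Liu, 1968; Bhattacharyya et al., 2021). Choo, Yang, Bhattacharyya and Canonne (2024) showed that $d$-polytrees can be learned efficiently without faithfulness if the skeleton is given. They recover the skeleton under a gap assumption, and they ask what can be done with a skeleton that is only approximately correct.

These results require every variable to be observed. In applications, common causes and intermediate mechanisms often go unmeasured, so even the vertex set is unknown. Hidden variables create two difficulties. The skeleton is no longer determined by the data, and a chain of hidden XOR gates encodes learning parity with noise. Yet the usual tables for binary variables, such as noisy-OR, noisy-AND, logistic and probit, differ from XOR in a simple way: each parent acts in a fixed direction. *Is this qualitative property enough to learn a polytree from its observed variables alone?*

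**Contributions.** We show that it is. Call a binary Bayes net *monotone* if, for each edge $u\to v$, the table $\Pr[X_v=1\mid\text{parents}]$ is either non-decreasing in $X_u$ or non-increasing in $X_u$. The directions are unknown and may differ between edges. Let $\mathcal M(n,d)$ be the set of marginals, on $n$ vertices, of monotone $d$-polytrees with any finite number of vertices.

**Theorem 1.** *Let $n,d\ge2$ and $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that, given $d,\varepsilon,\delta$ and*
$$m=(n/\varepsilon)^{O(d)}\log(1/\delta)$$
*samples from any $P\in\mathcal M(n,d)$, runs in time polynomial in $m$ and outputs a monotone $d$-polytree with at most $3n$ hidden vertices. With probability at least $1-\delta$, its observed marginal $\hat P$ satisfies $d_{\rm KL}(P\,\|\,\hat P)\le\varepsilon$.*

The depth and out-degrees are unrestricted, and tables may be deterministic. Every binary table with one parent is monotone. Theorem 1 therefore extends the polynomial learnability of two-state latent trees (Cryan, Goldberg and Goldberg, 2001) to networks with v-structures.

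A noisy-OR with any number of parents is a chain of monotone two-parent tables with hidden intermediate vertices. This gives a consequence with no degree bound.

**Corollary 2.** *Noisy-OR polytrees with hidden variables, unknown skeleton and unbounded in-degree can be learned in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

The algorithm uses only low-order moments, so it also compares models on different graphs.

**Corollary 3.** *There is an absolute constant $K'$ such that, if the moments of order at most $10d$ of $P,P'\in\mathcal M(n,d)$ agree to within $(\varepsilon/n)^{K'd}$, then $d_{\rm TV}(P,P')\le\varepsilon$.*

### 1.1 Overview of algorithm

There are three phases. The first splits the observed variables into blocks by thresholding covariances. Monotonicity makes different blocks nearly independent.

The second builds a tree on each block. Only one bit crosses an edge of the true skeleton, so the covariances between its two sides form a matrix of rank at most one. We repeatedly find a few variables with approximately this property and replace them by one of their members. The surviving variables always follow an exact marginal of the true model, so the search never gets stuck.

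The resulting tree can be very different from the true skeleton. For example, a conjunction of many inputs can be bracketed in exponentially many ways, and slight perturbations of its gates cannot be detected. Our main structural result, Theorem 9, shows that the tree nevertheless supports a monotone polytree close to $P$. It can disagree with the truth only among nearly identical hidden variables, which can be merged, or inside a read-once formula, which can be rebuilt.

The third phase orients the tree and fits its tables by dynamic programming.

### 1.2 Overview of statistical-query lower bounds

Each lower bound plants a parity in the conditional mean of one observed variable. A parity of $d$ bits can be made monotone by adding a linear function, which gives a bound of $n^{\Omega(d)}$. A monotone three-valued chain can carry a parity of $\Theta(\log n)$ bits alongside a linear signal, which gives $n^{\Omega(\log n)}$.

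### 1.3 Other related work

For fully observed models, Rebane and Pearl (1987) recover polytrees from exact statistics, and Narasimhan and Bilmes (2004) learn models of bounded treewidth. The marginals considered here can have unbounded treewidth. Bhattacharyya et al. (2024) extend learning with a known skeleton to chordal graphs and to the agnostic setting.

The closest results concern two subclasses of $\mathcal M(n,d)$. The first is latent trees, which have no v-structures. Cryan et al. (2001) learn the two-state case without parameter restrictions. For zero-field Ising models, Choo, Dagan, Daskalakis and Kandiros (2023) improve the exponents and prove a counterpart of Corollary 3. For larger alphabets, Mossel and Roch (2005) give an algorithm under nonsingularity conditions, and a reduction from noisy parity without them. The second subclass is read-once formulas on independent inputs, which have no common causes. Schapire (1994) learns these over noisy AND, OR and NOT gates.

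Etesami, Kiyavash and Coleman (2016) and Sepehr and Materassi (2019) study the recovery of latent polytrees under non-degeneracy conditions. Cohen (2026) learns the topology of tree tensor networks, also by merging a few parts at a time, but from copies of a quantum state. Monotone tables go back at least to Wellman (1990). We know of no earlier polynomial-time learner for $\mathcal M(n,2)$.

Several of our tools adapt earlier ideas:

- Thresholding covariances follows Cryan et al., and Lemma 5 is a variant of the inequality of Newman (1980).
- The two cases of Lemma 11 mirror the cliques and stars in the split decomposition of Cunningham (1982).
- Lemma 12 studies a formula through its derivatives at the mean, as Schapire does. It also moves factors along a path by local exchanges, in the spirit of Choo et al. (2023).
- Representing hidden variables by observable proxies is standard in spectral learning (Hsu, Kakade and Zhang, 2012).

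### 1.4 Outline of paper

Section 2 collects definitions and tools. Section 3 presents and analyzes the algorithm, using a structural theorem proved in Section 4. Section 5 gives the lower bounds, and Section 6 lists open problems. The remaining proofs are in the appendix.

## 2 Preliminaries and tools

### 2.1 Notation

Logarithms are natural. For real $r$, put $[r]_1=r$ and $[r]_0=1-r$. A table $\psi:\{0,1\}^s\to[0,1]$ extends to $\mathbb R^s$ by $\psi(r)=\sum_h\psi(h)\prod_j[r_j]_{h_j}$. The extension is *multi-affine*, that is, affine in each coordinate. On $[0,1]^s$ it is 1-Lipschitz in each coordinate. For $r\in[0,1]^s$ and $r'\in\mathbb R^s$, expanding the products and using $|\psi(h)-\frac12|\le\frac12$ gives
$$1+2|\psi(r')-\psi(r)|\le\prod_j\bigl(1+2|r'_j-r_j|\bigr).\tag{1}$$

### 2.2 Probabilistic definitions

Write
$$c(u,v)=\mathrm{Cov}(X_u,X_v),\qquad \chi_I=\prod_{i\in I}(X_i-\mathbb EX_i),\qquad\Gamma(I,J)=\mathrm{Cov}(\chi_I,\chi_J).$$
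A distribution on $\{0,1\}^V$ is *$\tau$-connected* if the pairs with $|c(i,j)|\ge\tau$ form a connected graph on $V$. A *cut* is a partition of $V$ into two nonempty sets. Fix $q=4d+1$.

**Definition 4 (Flat cut).** A cut $(A,B)$ is *$\eta$-flat* if
$$|\Gamma(I,J)\Gamma(I',J')-\Gamma(I,J')\Gamma(I',J)|\le\eta$$
for all $I,I'\subseteq A$ and $J,J'\subseteq B$ of size at most $q$. We call these expressions the *minors* of the cut.

Since the skeleton is a forest, complementing suitable variables makes all tables non-decreasing. This changes covariances and minors only by signs.

**Lemma 5.** *For disjoint vertex sets $A,B$ of a monotone polytree,*
$$\|P_{A\cup B}-P_A\otimes P_B\|_1\le4\sum_{i\in A,\,j\in B}|c(i,j)|.$$
*If all tables are non-decreasing, all covariances are nonnegative.*

### 2.3 Graphical notions

Each edge of a tree with leaf set $V$ defines a cut of $V$. Two cuts *cross* if all four intersections of their sides are nonempty. We use the splits-equivalence theorem (Buneman, 1971). It says that a non-crossing family containing all singleton cuts is the family of cuts of a unique tree with leaf set $V$ and no vertex of degree two. Removing a non-singleton cut from the family contracts its edge.

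**Lemma 6 (Reduced form).** *Let $P$ be a $\tau$-connected marginal on $V$ of a monotone $d$-polytree, with $\tau>0$ and $|V|\ge3$. Then $P$ is the marginal of a connected monotone $d$-polytree $G$ with fewer than $4|V|$ vertices, whose leaves are exactly $V$ and are all sinks. Each other vertex is either a* gate *(at least two parents and one child) or a* fork *(at most one parent and at least two children).*

The *wire* of an edge $u\to v$ is the bit $X_u$. A *collider* of a path is a vertex at which two edges of the path point inward. We use four standard facts, the last two with non-decreasing tables.

- **(F1)** The two sides of an edge are independent given its wire. The branches at a fork are independent given the fork. The parents of a vertex are independent.
- **(F2)** If $F,F'$ are independent given a non-constant bit $H$, then $\mathrm{Cov}(F,F')=\mathrm{Cov}(F,H)\,\mathrm{Cov}(H,F')/\mathrm{Var}(H)$. Hence every cut of $G$ is 0-flat. Also, $|\mathrm{Cov}(X,H)|\le\mathrm{Var}(H)$ for any bits $X,H$.
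- **(F3)** If the path from $u$ to $w$ has a collider, then $c(u,w)=0$. Otherwise, correlation coefficients multiply along it, and every $v$ on it satisfies $c(u,v)c(v,w)\le c(u,w)\le\min\{c(u,v),c(v,w)\}$.
- **(F4)** By $\tau$-connectivity and (F3), each edge of $G$ lies on a collider-free leaf-to-leaf path on which all variances and covariances are at least $\tau$.

## 3 Recovering a good polytree given only a degree bound

Set
$$\rho=\Bigl(\frac{\varepsilon}{3n^2}\Bigr)^2,\qquad\tau=\frac{\rho}{12n^2},\qquad\theta=\tau^{Kd},$$
where $K$ is a large absolute constant. Call a quantity *small* if its absolute value is at most $\tau^{-O(d)}\theta$, with an absolute implied constant that does not depend on $K$. This absorbs factors $n^{O(1)}2^{O(d)}$. We fix $K$ last, so that each of the finitely many small bounds below is at most $\tau^{14}$.

### 3.1 Algorithm

The algorithm estimates every moment $\mathbb E\prod_{i\in I}X_i$ with $|I|\le10d$ to within $\theta^2$, and makes no other use of the samples. Hats denote quantities computed from these estimates. Each $\hat\Gamma$ used below is then within $\theta/(8d)$ of $\Gamma$.

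**Phase 1: Split into blocks.** Join $i$ and $j$ if $|\hat c(i,j)|\ge2\tau$. The connected components are the *blocks*. Blocks of size at most two are estimated directly, since every distribution on two bits is a monotone polytree. Run Phases 2 and 3 on each other block $V$.

**Phase 2: Build a skeleton.** For $z\in Z\subseteq R\subseteq V$ with $2\le|Z|\le d$, call $(Z,z)$ *mergeable in $R$* if each nonempty $I\subseteq Z$ has a number $\beta_I$ with
$$|\hat\Gamma(I,J)-\beta_I\hat\Gamma(\{z\},J)|\le\theta\quad\text{for all }J\subseteq R\setminus Z,\ |J|\le2q.\tag{2}$$
We require $|\beta_I|\le1$ if $|I|=1$, and $|\beta_I|\le2|I|$ otherwise. Testing this amounts to intersecting intervals.

1. Let $T$ be a star with center $o$ and leaves $V$, and let $R=V$. The set $R$ always holds one representative leaf from each branch at $o$.
2. While $|R|>d+1$, find a mergeable $(Z,z)$. Move the branches represented by $Z$ to a new neighbor of $o$, and delete $Z\setminus\{z\}$ from $R$.
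3. While possible, split the branches at some vertex into two groups, each of size at least two, so that the resulting cut has all estimated minors at most $\theta$. Insert an edge separating the groups.

**Phase 3: Orient and fit.** For each edge $e=tt'$ of $T$, fix *pivots*: a leaf $a$ on the side of $t$ and a leaf $b$ on the side of $t'$ with $|\hat c(a,b)|\ge2\tau$. A *label* of $e$ consists of

- a *tail*, which is an internal endpoint of $e$ or "none";
- numbers $p_e\in[\tau,1-\tau]$ and $\alpha_e$ with $1\le|\alpha_e|\le1/\tau$, from grids of mesh $\tau^6$.

A label defines two *proxies* for the unseen wire of $e$:
$$H_{e,t'}=p_e+\alpha_e(X_a-\mathbb EX_a),\qquad H_{e,t}=p_e+\frac{p_e(1-p_e)}{\alpha_e\,c(a,b)}(X_b-\mathbb EX_b).\tag{3}$$
Each endpoint thus uses the pivot on the far side of the edge.

The *outputs* of a vertex $t$ are the edges with tail $t$, and its *inputs* are its other edges. Define the signed kernel
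$$\Psi_t(h_{\rm out}\mid h_{\rm in})=\frac{\nu_t(h)}{\prod_{e\text{ input of }t}[p_e]_{h_e}},\qquad\nu_t(h)=\mathbb E\prod_{e\ni t}[H_{e,t}]_{h_e}.\tag{4}$$
A leaf $t$ has the single output $x_t$, and its expectation includes the extra factor $[X_t]_{x_t}$. Kernels are measured in the norm $\max_{h_{\rm in}}\sum_{h_{\rm out}}|\cdot|$.

A table $\psi$ also defines a kernel: draw one bit with mean $\psi(h_{\rm in})$ and write it on every output. Vertex $t$ *accepts* its labels if it has an output and $\hat\Psi_t$ is within $2\tau^2$ of the kernel of some table. For internal $t$, this table must be non-decreasing. Acceptance is a linear program of size $2^{O(d)}$.

Use dynamic programming on $T$ to find labels that all vertices accept. Direct each edge away from its tail, and replace each edge with no tail by a hidden $\mathrm{Bernoulli}(p_e)$ common parent of its endpoints. Give each vertex the table it found.

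We call a polytree of this form *laid out on $T$*. Its skeleton is $T$ with some edges subdivided by sources, its leaves are sinks, and every internal vertex of $T$ has a child and a non-decreasing table.

Finally, take the product over blocks and flip each observed bit independently with probability $\rho$. The flips can be absorbed into the tables.

### 3.2 Analysis

Assume that all moment estimates are accurate.

**Lemma 7.** *Each block marginal $P_V$ is $\tau$-connected, and $\|P-\bigotimes_VP_V\|_1\le\rho/2$.*

*Proof.* Joined pairs have $|c|\ge\tau$, and pairs in different blocks have $|c|\le3\tau$. Splitting off one block at a time with Lemma 5 costs at most $12\tau\binom n2\le\rho/2$. ∎

**Lemma 8.** *Phase 2 returns a tree $T$ with leaf set $V$ such that:*

1. *every internal degree lies in $[3,d+1]$;*
2. *every cut of $T$ is $\eta$-flat, for a small $\eta$;*
3. *every 0-flat cut that crosses no cut of $T$ is a cut of $T$.*

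**Theorem 9.** *If $P_V$ is $\tau$-connected and $T$ has the properties in Lemma 8, then some polytree laid out on $T$ has an observed marginal $P^\circ$ with $\|P_V-P^\circ\|_1$ small.*

**Lemma 10.** *If such a $P^\circ$ exists, then some labelling is accepted by all vertices. Every accepted labelling yields a marginal $Q_V$ with $\|P_V-Q_V\|_1\le\tau$.*

**Proof of Theorem 1.** By Hoeffding's inequality, $O(\theta^{-4}(d\log n+\log(1/\delta)))$ samples make all estimates accurate with probability $1-\delta$. Phase 2 performs $n^{O(d)}$ tests. Phase 3 has $\tau^{-O(1)}$ labels per edge and at most $d+1$ edges per vertex. This gives the running time.

Each internal vertex has a child, so in-degrees are at most $d$. A block $V$ contributes at most $|V|-2$ internal vertices and $2|V|-3$ sources.

The four statements above show that the product of the block models is within $\rho/2+n\tau\le\rho$ of $P$ in $\ell_1$. After the flips, $\|P-\hat P\|_1\le3n\rho$ and $\hat P(x)\ge\rho^n$ for all $x$. For $s\in[0,1]$ and $s'\in[\rho^n,1]$,
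$$s\log(s/s')-s+s'\le|s-s'|\,n\log(1/\rho).$$
Indeed, the left side is at most $s'-s$ if $s\le s'$, and at most $(s-s')\log(s/s')$ otherwise. Summing over $x$ gives
$$d_{\rm KL}(P\,\|\,\hat P)\le3n^2\rho\log(1/\rho)\le3n^2\sqrt\rho=\varepsilon.\qquad∎$$

For Corollary 3, run the algorithm on the exact moments of $P$. These are accurate estimates for $P'$ too, so the output is within $3n\rho\le\varepsilon$ of both distributions in $\ell_1$.

## 4 A wrong skeleton suffices

We now prove Theorem 9. Let $G$ be a reduced form of $P_V$ with non-decreasing tables. Any complemented observed variables are restored at the end through the leaf tables. The first lemma locates the places where $T$ can disagree with $G$.

**Lemma 11.** *Suppose an $\eta$-flat cut, with $\eta\le\tau^{14}$, crosses the cut of an edge $u\to v$ of $G$. Then either $u$ and $v$ are both gates, or both are forks and $\Pr[X_v\ne X_u\mid X_u]\le2\eta/\tau^{12}$.*

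A connected set of gates is a *formula*: an in-tree with independent input wires $U_1,\dots,U_k$ and one output wire $Y$. Let $\mu_i=\mathbb EU_i$. For $u\in[0,1]^k$, let $f(u)$ be the mean of $Y$ when the inputs are independent with means $u$.

Write $u^S$ for the point equal to $u$ on $S$ and to $\mu$ elsewhere. Write $u_{S\leftarrow h}$ for $u$ with every coordinate in $S$ set to $h$. For nonempty $C\subseteq[k]$, put
$$\ell_C(u)=\frac{f(u^C)-f(\mathbf 0^C)}{f(\mathbf 1^C)-f(\mathbf 0^C)}.$$
If $\mathrm{Cov}(U_i,Y)\ge\tau$ for all $i$, then $\partial_if(\mu)\ge\tau$. The denominator is then at least $\tau$, and $\ell_C(u)\in[0,1]$.

**Lemma 12.** *Suppose $k\le n$ and $\mathrm{Cov}(U_i,Y)\ge\tau$ for all $i$. Suppose the cut separating $(U_i)_{i\in C}$ from $Y$ and the other inputs has small minors. Then, uniformly over $u\in[0,1]^k$,*
$$f(u)-\sum_{h\in\{0,1\}}[\ell_C(u)]_h\,f(u_{C\leftarrow h})\quad\text{is small.}$$

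The conclusion holds even at exponentially unlikely inputs. This is what lets us build valid monotone tables.

**Proof of Theorem 9.** Call an edge of $G$ *firm* if its cut crosses no cut of $T$. Deleting the firm edges breaks $G$ into *pieces*. By Lemma 11, each piece is a single leaf, a set of forks or a set of gates. A piece with exactly two boundary edges is a single source of degree two.

By (F2) and Lemma 8(3), the cut of each firm edge is a cut of $T$. By splits-equivalence, each piece with at least three boundary edges corresponds to a subtree of $T$ with the same boundary edges. We keep the leaves and the degree-two pieces, and rebuild every other piece on its subtree.

*Fork pieces.* Such a piece has one top vertex and at most one incoming boundary edge. By Lemma 11, making its other vertices exact copies of their parents causes a small change. Orient the subtree away from the incoming boundary edge, or from any vertex if there is none. Give its first vertex the table of the top vertex, and let the others copy it.

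*Gate pieces.* Such a piece is a formula. The path that (F4) supplies for an input edge has no collider, so it continues to the output. Hence $\mathrm{Cov}(U_i,Y)\ge\tau$.

Again by (F4), each boundary wire has covariance at least $\tau$ with some leaf on its far side. Given the boundary wires, these leaves are independent. The conditional mean of each centered leaf is its centered wire times a factor of at least $\tau$. Thus each $\Gamma(I,J)$ for the leaves equals the corresponding quantity for the wires, times the factors indexed by $I\cup J$. Every edge of the subtree therefore gives a $\tau^{-4q}\eta$-flat cut of the boundary wires, and Lemma 12 applies.

Orient the subtree toward the output, and name each vertex by the set $C$ of inputs that feed it. Let its parents be $C_1,\dots,C_s$, where input wires count as singletons. For $h\in\{0,1\}^s$, let $u(h)$ equal $h_j$ on $C_j$ and $\mu$ outside $C$. Define
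$$\psi_C(h)=\ell_C(u(h)).$$
This is a non-decreasing table with values in $[0,1]$.

Apply Lemma 12 successively to $C_1,\dots,C_s$, starting at the point $u^C$. After normalizing, we find that
$$\ell_C(u)-\psi_C\bigl(\ell_{C_1}(u),\dots,\ell_{C_s}(u)\bigr)$$
is small. At the output vertex, use $f$ in place of $\ell_C$. We have $\ell_{\{i\}}(u)=u_i$, and tables are 1-Lipschitz in each coordinate, so the errors add over the subtree. The new formula differs from $f$ by a small amount at every input.

Each piece has been replaced by one whose kernel, from incoming to outgoing wires, differs by a small amount. Making these replacements one at a time changes the observed marginal by a small amount in total. ∎

## 5 Lower bounds

A *statistical query* of tolerance $\xi$ returns the expectation of a chosen $[-1,1]$-valued function to within $\xi$ (Kearns, 1998). Our algorithm makes $n^{O(d)}$ queries of tolerance $(\varepsilon/n)^{O(d)}$.

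In this section, bits take values $\pm1$. The observed variables are uniform bits $x_1,\dots,x_{n-1}$ and one further bit $y$. Write $x^S=\prod_{i\in S}x_i$. The next lemma is the standard parity argument (Blum et al., 1994).

**Lemma 13.** *Suppose a class contains, for $N$ different sets $S$, a distribution $P_S$ with $\mathbb E[y\mid x]=L(x)+\gamma x^S$, where $L$ and $\gamma\in[-1,1]$ do not depend on $S$. If an algorithm learns the class to KL error $\varepsilon<\gamma^2/8$ with probability at least $1/2$, using $r$ queries of tolerance $\xi$, then $r/\xi^2\ge N/2-1$.*

*Proof.* Let the oracle answer according to the signed measure $2^{-n}(1+yL(x))$ whenever that answer is legal. By Parseval's identity, it is illegal for at most $\xi^{-2}$ sets $S$ per query. With the coins fixed, all but $r/\xi^2$ sets therefore lead to the same output.

Distinct $P_S$ are at $\ell_1$ distance $|\gamma|$. By Pinsker's inequality, one output is accurate for at most one of them. The success probability for a uniform $S$ is thus at most $(r/\xi^2+1)/N$. ∎

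For ordered alphabets, call a table monotone if raising a parent stochastically raises the child. Part (b) below is well known and is included for comparison.

**Theorem 14.** *Let $n\ge6$. The bound $r/\xi^2\ge N/2-1$ holds for each of the following classes with hidden variables:*

- *(a) $\mathcal M(n,d)$ for $2\le d<n$, with $\varepsilon=1/(9n^2)$ and $N=\binom{n-1}d$;*
- *(b) binary 2-polytrees, not necessarily monotone, with $\varepsilon=1/9$ and $N=2^{n-1}$;*
- *(c) monotone 2-polytrees with three-valued hidden variables, with $\varepsilon=1/(20n^4)$ and $N=n^{\Omega(\log n)}$.*

*Proof.* A bit that copies one of several bits, chosen with fixed probabilities, can be realized by a chain of monotone two-parent tables.

(a) For $|S|=d$, let a hidden bit have conditional mean $(\sum_{i\in S}x_i+x^S)/(d+1)$, which is non-decreasing. Let $y$ copy it with probability $(d+1)/n$, and copy each $x_i$ with $i\notin S$ with probability $1/n$. Then $\mathbb E[y\mid x]=(\sum_ix_i+x^S)/n$.

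(b) Compute $y=x^S$ by a chain of hidden products.

(c) Let $k=\lfloor\log_6n\rfloor$, and fix $k$ disjoint groups of $\lfloor(n-1)/k\rfloor$ inputs. Let $S=\{i_1,\dots,i_k\}$ contain one input from each group. Put $v(h)=3h^2-2$ on $\{-1,0,1\}$. Starting from $h_0=0$, let
$$\Pr[h_j=h\mid h_{j-1},x_{i_j}]=\frac{1+Ah+Bv(h)}3,\qquad A=\frac{h_{j-1}+x_{i_j}}4,\quad B=\frac{x_{i_j}v(h_{j-1})}{12}.$$
These are valid probabilities. Raising either parent increases $A$ by at least the absolute change in $B$, so the table is monotone.

The conditional means of $h_j$ and $v(h_j)$ are $(h_{j-1}+x_{i_j})/6$ and $x_{i_j}v(h_{j-1})/6$. The bit $g=h_k+(v(h_k)-1)/3$ equals $1$ exactly when $h_k=1$. With $w_j=6^{-(k-j+1)}$, it satisfies
$$\mathbb E[g\mid x]=-\tfrac13+\sum_jw_jx_{i_j}-\tfrac23\,6^{-k}x^S.$$
Let $y$ copy $g$ with weight $1$, and each unused input of group $j$ with weight $w_j$. The total weight is at most $n$. Neither it nor the linear part of $\mathbb E[y\mid x]$ depends on $S$. Lemma 13 applies with $|\gamma|\ge2/(3n^2)$. ∎

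## 6 Conclusion and discussion

For binary polytrees of bounded in-degree, monotonicity removes the need to know the skeleton or to observe every variable. The learned skeleton may be wrong, but it supports an accurate model from the same class.

Our sample bound is far larger than the nearly linear bound of Choo et al. (2024), which also allows arbitrary tables and alphabets when all variables and the skeleton are known. It is open whether $\mathcal M(n,d)$ can be learned in polynomial time from $\tilde O(2^dn/\varepsilon)$ samples. It is also open whether monotone polytrees with larger hidden alphabets admit a quasi-polynomial algorithm matching Theorem 14(c).

## References

- A. Bhattacharyya, S. Gayen, P. George John, S. Sen, N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.
- A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. STOC, 2021.
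- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*, 1971.
- D. Choo, Y. Dagan, C. Daskalakis, A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. COLT, 2023. arXiv:2211.13291.
- D. Choo, J. Q. Yang, A. Bhattacharyya, C. L. Canonne. Learning bounded-degree polytrees with known skeleton. ALT, 2024.
- C. K. Chow, C. N. Liu. Approximating discrete probability distributions with dependence trees. IEEE Trans. Inf. Theory, 1968.
- O. I. Cohen. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807, 2026.
- M. Cryan, L. A. Goldberg, P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. SIAM J. Comput., 2001.
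- W. H. Cunningham. Decomposition of directed graphs. SIAM J. Algebraic Discrete Methods, 1982.
- J. Etesami, N. Kiyavash, T. Coleman. Learning minimal latent directed information polytrees. Neural Computation, 2016.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. JCSS, 2012.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.
- M. Narasimhan, J. Bilmes. PAC-learning bounded tree-width graphical models. UAI, 2004.
- C. M. Newman. Normal fluctuations and the FKG inequalities. Comm. Math. Phys., 1980.
- G. Rebane, J. Pearl. The recovery of causal poly-trees from statistical data. UAI, 1987.
- R. E. Schapire. Learning probabilistic read-once formulas on product distributions. Machine Learning, 1994.
- F. Sepehr, D. Materassi. An algorithm to learn polytree networks with hidden nodes. NeurIPS, 2019.
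- M. P. Wellman. Fundamental concepts of qualitative probabilistic networks. Artificial Intelligence, 1990.

## Appendix A. Deferred proofs

### A.1 Preliminary lemmas

**Proof of Lemma 5.** Make all tables non-decreasing, and generate the variables by thresholding independent uniforms $\omega_1,\omega_2,\dots$. Each variable is then a non-decreasing function of $\omega$. Let $\omega'$ be an independent copy, and let $\omega^{(t)}$ take its first $t$ coordinates from $\omega$ and the rest from $\omega'$.

Put $a=X_A(\omega)$, $b=X_B(\omega^{(t)})$ and $b'=X_B(\omega^{(t-1)})$. Let $a'$ be $a$ recomputed with $\omega'_t$ in place of $\omega_t$. Exchanging these two uniforms gives, for any function $F$,
$$\mathbb EF(a,b)-\mathbb EF(a,b')=\tfrac12\,\mathbb E\bigl[F(a,b)+F(a',b')-F(a,b')-F(a',b)\bigr].$$
For $F_0(a,b)=\sum_{i,j}a_ib_j$, the bracket is $\sum_{i,j}(a_i-a'_i)(b_j-b'_j)$. By monotonicity it is nonnegative, and it is at least $1$ when $a\ne a'$ and $b\ne b'$.

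For $|F|\le1$, the bracket is at most $4$ in that case and vanishes otherwise. It is therefore at most four times the bracket of $F_0$. Summing over $t$ proves both claims. ∎

**Proof of Lemma 6.** Give each observed vertex a new child that copies it, and observe the child instead. Repeatedly delete childless hidden vertices. What remains is connected, because different components would be independent.

Next, repeatedly sum out hidden vertices with one child and at most one parent. This preserves monotonicity and does not increase in-degrees. Finally, split each vertex with several parents and several children into a gate followed by a copying fork.

The only vertices of degree two are now sources, and no two sources are adjacent. This gives the size bound. ∎

### A.2 Algorithm analysis

**Proof of Lemma 8.** *A mergeable pair exists.* Root the skeleton of a reduced form $G$ at a leaf in $R$. Take a lowest vertex $t$ with at least two members of $R$ below it. Each branch below $t$ contains at most one of them.

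If $t$ is a gate, let $Z$ be all these members, so $|Z|\le d$, and let $H$ be the wire of the edge above $t$. If $t$ is a fork, let $Z$ be any two of them, and let $H=X_t$. In both cases, $X_Z$ and $X_{R\setminus Z}$ are independent given $H$.

Choose $z\in Z$ maximizing $|\mathrm{Cov}(X_z,H)|$. By Lemma 5,
$$|\mathrm{Cov}(\chi_I,H)|\le2|I|\,|\mathrm{Cov}(X_z,H)|.$$
Put $\beta_I=\mathrm{Cov}(\chi_I,H)/\mathrm{Cov}(X_z,H)$, reading $0/0$ as $0$. These numbers obey the required bounds, and (F2) gives $\Gamma(I,J)=\beta_I\Gamma(\{z\},J)$. Hence (2) holds.

*Properties 1 and 3.* Step 2 always leaves $|R|\ge3$, so the degree bounds follow from the construction. A cut that is absent from $T$ and crosses none of its cuts splits the branches at one vertex. If it were 0-flat, Step 3 would insert it.

*Property 2.* Singleton cuts are 0-flat, and cuts inserted in Step 3 are $2\theta$-flat. It remains to treat Step 2.

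Associate with a merge $(Z,z)$ the linear map on multilinear polynomials in $(\chi_i)_{i\in R}$ given by
$$\chi_I\chi_J\longmapsto(\mathbb E\chi_I+\beta_I\chi_z)\,\chi_J\qquad(I\subseteq Z,\ J\subseteq R\setminus Z),$$
where $\beta_\emptyset=0$. It does not increase degrees. By (2), it changes the expectation of each monomial of degree at most $2q$ by at most $2\theta$.

It is also a contraction for the norm $\|\sum_La_L\chi_L\|=\sum_L5^{|L|}|a_L|$. For $|I|=1$, this uses $\mathbb E\chi_I=0$ and $|\beta_I|\le1$. For $|I|\ge2$, it uses $1+10|I|\le5^{|I|}$.

Suppose a merge creates a branch with leaf set $C$ and representative $z$. Let $\sigma$ be the composition of the maps up to and including this merge. Then
$$|\mathbb E\chi_L-\mathbb E\sigma\chi_L|\le\theta':=2n5^{2q}\theta\qquad(|L|\le2q).$$
Each of these merges lies inside $C$ or outside it. Thus, for $I\subseteq C$ and $J\subseteq V\setminus C$, we have $\sigma(\chi_I\chi_J)=\sigma\chi_I\cdot\sigma\chi_J$, and $\sigma\chi_I$ has the form $a_I+b_I\chi_z$.

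For $|I|,|J|\le q$, it follows that $\Gamma(I,J)$ is within $4\theta'$ of $b_I\,\mathrm{Cov}(\chi_z,\sigma\chi_J)$. The latter matrix has rank at most one, and $|\Gamma|\le1$. All minors are therefore $O(\theta')$, which is small. ∎

**Proof of Lemma 10.** Evaluate (3) and (4) under $P^\circ$. Its moments differ from the estimates by a small amount. All denominators in (3) and all $[p_e]_h$ are at least $\tau$ in absolute value, and (4) has at most $d+1$ factors. Hence $\|\Psi_t-\hat\Psi_t\|$ is small, and so at most $\tau^2$, for every labelling.

Let $H_e^\circ$ be the wire of $e$ in the model for $P^\circ$, and let $p_e^\circ$ be its mean. Let $\nu_t^\circ$ be the joint law of the wires at $t$, together with $X_t$ if $t$ is a leaf. Since parents are independent,
$$P^\circ(x)=\sum_h\frac{\prod_t\nu^\circ_t}{\prod_e[p^\circ_e]_{h_e}}.\tag{5}$$

Define $2\times2$ matrices
$$N_{e,t}(h,h')=\mathbb E\bigl([H_{e,t}]_h\mid H^\circ_e=h'\bigr),\qquad D_e=\mathrm{diag}(1-p_e,p_e),$$
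and define $D_e^\circ$ likewise from $p^\circ_e$. Given the wires at $t$, the pivots that $t$ uses are independent, and each depends only on its own wire. Therefore $\nu_t$ is obtained from $\nu_t^\circ$ by applying $N_{e,t}$ to each index $e$.

By (3), the two proxies of $e=tt'$ have mean $p_e$ and covariance $p_e(1-p_e)$. They are independent given $H_e^\circ$, so $N_{e,t}D^\circ_eN_{e,t'}^{\top}=D_e$. Inverting gives
$$N_{e,t}^\top D_e^{-1}N_{e,t'}=(D^\circ_e)^{-1}.$$
So (5) stays true with $\nu_t,p_e$ in place of $\nu_t^\circ,p_e^\circ$. For every labelling, whatever its orientation, we obtain
$$P^\circ(x)=\sum_h\ \prod_t\Psi_t\prod_{e\text{ with no tail}}[p_e]_{h_e}.\tag{6}$$

*Accepted labellings are accurate.* Each $\Psi_t$ is the kernel of its table plus an error of norm at most $3\tau^2$. Expand (6) accordingly. Summing out indices in reverse topological order bounds the $\ell_1$ norm of each term by the product of its kernel norms. Hence
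$$\|P^\circ-Q_V\|_1\le(1+3\tau^2)^{2n}-1\le\tau/2,$$
and so $\|P_V-Q_V\|_1\le\tau$.

*An accepted labelling exists.* Use the tails of the model for $P^\circ$, together with $p^\circ_e$ and $\alpha^\circ_e=\mathrm{Var}(H_e^\circ)/\mathrm{Cov}(X_a,H_e^\circ)$. The pivots have covariance at least $\tau$ in absolute value under $P^\circ$, so (F2) puts these numbers in the allowed ranges. For this choice, every $N_{e,t}$ is the identity and $\Psi_t$ is the kernel of the table at $t$.

Rounding to the grids applies $N_{e,t}$ to each output edge of this kernel and $D_e^{-1}N_{e,t}D_e^\circ$ to each input edge. Each of these matrices is entrywise within $25\tau^4$ of the identity. As $t$ has at most $n$ edges, its kernel moves by at most $\tau^2$. Every vertex therefore accepts. ∎

### A.3 Crossing cuts

**Proof of Lemma 11.** Let $(A,B)$ be the flat cut and $(S,S')$ the cut of the edge. Call the four intersections of their sides *corners*. A leaf is *$s$-exposed* to a cut if it has covariance at least $s$ with some leaf across that cut. If $i,j$ are $s$-exposed on opposite sides of either cut and $s\ge\tau^2$, then flatness and $c\le1/4$ give
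$$c(i,j)\ge4(s^2-\eta)\ge s^2.\tag{7}$$

By $\tau$-connectivity, each corner has a leaf that is $\tau$-exposed to one of the cuts. Suppose a corner has such leaves for both cuts. By (7), one of them has covariance at least $\tau^2$ with an exposed leaf in the opposite corner, so it is $\tau^2$-exposed to both cuts. Choose it as the representative. In any other corner, choose any $\tau$-exposed leaf.

If a pair of covariance at least $\tau$ joins two corners, (7) shows that their representatives have covariance at least $\tau^4$. Name the representatives
$$w\in S\cap A,\quad x\in S\cap B,\quad y\in S'\cap A,\quad z\in S'\cap B.$$
The pairs among them with covariance at least $\tau^4$ form a connected graph, which contains a perfect matching or a spanning star.

In a star, if two non-central representatives are joined by a collider-free path, then (F3) gives them covariance at least $\tau^8$. One of the two cases below therefore holds. Let $t$ be the vertex where the paths between $w,x,y$ meet, and let $t'$ be the one for $w,y,z$. The edge $u\to v$ lies on the path from $t$ to $t'$.

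*Case 1: the covariances in some perfect matching have product at least $\tau^{12}$.* The two cuts give
$$c(w,y)c(x,z)=c(w,z)c(x,y),\qquad|c(w,z)c(x,y)-c(w,x)c(y,z)|\le\eta.$$
All three products are at least $\tau^{12}/2$, so none of the six paths has a collider. A gate has only one child, so $t$ and $t'$ are forks. By (F2),
$$\mathrm{corr}(X_t,X_{t'})^2=\frac{c(w,z)c(x,y)}{c(w,x)c(y,z)}\ge1-\zeta,\qquad\zeta=2\eta/\tau^{12}.$$
Every edge $r\to g$ between $t$ and $t'$ then satisfies
$$\Pr[X_g=1\mid X_r=1]-\Pr[X_g=1\mid X_r=0]\ge\mathrm{corr}(X_r,X_g)^2\ge1-\zeta.$$
Hence $\Pr[X_g\ne X_r\mid X_r]\le\zeta$.

A gate $g$ on this path would have such a parent $r$, and another parent $r'$ independent of $r$. Then $c(r',g)\le\zeta<\tau$, contradicting (F4). So $u$ and $v$ are forks and satisfy the stated bound.

*Case 2: there is a spanning star, and the paths between its non-central vertices all have colliders.* By symmetry, let $z$ be the center. The paths to $z$ have no colliders. So the collider between $w$ and $x$ is $t$, and the collider between $w$ and $y$ is $t'$. Both are gates, and the path from $t$ to $t'$ is directed.

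Suppose this path contains a fork. Applying (F4) to another outgoing edge of the fork gives a leaf $j$ with $c(w,j),c(x,j)\ge\tau^5$. The collider at $t'$ gives $c(y,j)=c(y,x)=0$.

If $j\in B$, the minor with rows $w,y$ and columns $j,z$ is at least $\tau^9$. If $j\in A$, the same holds for rows $j,y$ and columns $x,z$. Both contradict flatness, so $u$ and $v$ are gates. ∎

### A.4 Rebuilding formulas

**Proof of Lemma 12.** Put $\phi=f-f(\mu)$ and $B=[k]\setminus C$, and fix $a\in C$. For $S\subseteq[k]\setminus\{a\}$, define the affine map
$$M_S(r)=\phi(u^S)+\frac{\partial_af(u^S)}{\partial_af(\mu)}\,r.$$
It depends only on the coordinates of $u$ in $S$, and it sends $\phi(u^{\{a\}})$ to $\phi(u^{S\cup\{a\}})$. As a $2\times2$ matrix, it has norm $O(1/\tau)$. We will show that
$$\Delta(u)=\phi(u)-M_B(\phi(u^C))$$
is uniformly small. This suffices: $M_B$ is affine, and $\phi(u^C)=\sum_h[\ell_C(u)]_h\,\phi((u_{C\leftarrow h})^C)$.

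We use the following *extrapolation principle*. Let $\Phi$ be multi-affine in $\phi(u^{S_1}),\dots,\phi(u^{S_s})$, where the $S_j$ are disjoint and $s\le4d$. If $\Phi$ is small whenever $u$ differs from $\mu$ in at most one coordinate of each $S_j$, then it is small everywhere.

To see this, note that varying one coordinate of a nonempty $S_j$ moves $\phi(u^{S_j})$ through an interval of length at least $\tau$ containing $0$. Extending an affine function from that interval to $[-1,1]$ multiplies its bound by at most $3/\tau$.

*Step 1: sparse points.* Suppose $u$ differs from $\mu$ in at most $4d$ coordinates. Put
$$L_i=1+\frac{(u_i-\mu_i)(U_i-\mu_i)}{\mathrm{Var}(U_i)},\qquad F=\prod_{i\in C}L_i,\qquad F'=(Y-\mathbb EY)\prod_{i\in B}L_i.$$
Weighting by $L_i$ changes the mean of $U_i$ to $u_i$. Therefore
$$\Delta(u)=\mathrm{Cov}(F,F')-\frac{\mathrm{Cov}(F,Y)\,\mathrm{Cov}(U_a,F')}{\mathrm{Cov}(U_a,Y)}.$$
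This is a combination of $2^{O(d)}$ minors with coefficients $\tau^{-O(d)}$, so it is small.

*Step 2: subformulas avoiding $a$.* For a gate or input $w$, let $V_w$ be the inputs feeding it, and let $g_w(u)$ be its mean. Then $\phi(u^{V_w})=s_w(g_w(u)-g_w(\mu))$ for a constant $s_w\ge\tau$. When $a\notin V_w$, define
$$\tilde g_w(u)=g_w(\mu)+s_w^{-1}M_{V_w\cap B}\bigl(\phi(u^{V_w\cap C})\bigr).$$
Thus $g_w-\tilde g_w=\Delta(u^{V_w})/s_w$, which vanishes if $w$ is an input. The coefficients of $M_{V_w\cap B}$ are affine in $g_w(u^B)$. Hence $\tilde g_w$ is multi-affine in $\phi(u^{V_w\cap C})$ and $\phi(u^{V_w\cap B})$.

If $w$ is a gate with table $\psi_w$ and parents $w_1,\dots,w_s$, consider
$$E_w=\tilde g_w-\psi_w(\tilde g_{w_1},\dots,\tilde g_{w_s}).$$
It is multi-affine in the $2s$ numbers $\phi(u^{V_{w_j}\cap C})$ and $\phi(u^{V_{w_j}\cap B})$. It is small at sparse points by Step 1 and (1). By extrapolation, $|E_w|\le\eta'$ everywhere, for one small $\eta'$ common to all $w$.

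Writing $e_w=\sup_u|g_w-\tilde g_w|$, inequality (1) gives
$$1+2e_w\le(1+2\eta')\prod_j(1+2e_{w_j}).$$
So $1+2e_w\le(1+2\eta')^n$, and every $e_w$ is small.

*Step 3: two gates on the path from $a$.* Number the gates from $a$ to the output as $1,\dots,p$. Let $W_t$ be the inputs feeding gate $t$ through its parents off this path.

Suppose $u$ differs from $\mu$ only on $W_s\cup W_t\cup\{a\}$. In $\phi(u)$, replace $g_w$ by $\tilde g_w$ for the at most $2d-2$ off-path parents of these gates. By Step 2 and (1), this changes $\Delta(u)$ by a small amount. The resulting expression is multi-affine in $\phi(u^{\{a\}})$ and the two numbers belonging to each such parent. Step 1 and extrapolation show that it is small, and hence so is $\Delta(u)$.

For $S\subseteq W_s\cup W_t$, we have
$$\Delta(u^{S\cup\{a\}})=(M_S-M_{S\cap B}M_{S\cap C})\bigl(\phi(u^{\{a\}})\bigr).$$
Varying $u_a$ shows that
$$M_S-M_{S\cap B}M_{S\cap C}\ \text{ has small norm.}\tag{8}$$

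*Step 4: the whole path.* For every $S\subseteq[k]\setminus\{a\}$,
$$M_S=M_{S\cap W_p}\cdots M_{S\cap W_1}.\tag{9}$$
Indeed, let $N_t$ be the affine map that gate $t$ applies to the value on the path at the point $u^S$. Let $R_t$ be the invertible affine map from the value of gate $t$ to $\phi$ when all later inputs are at their means, with $R_0$ starting at input $a$. Then $M_{S\cap W_t}=R_tN_tR_{t-1}^{-1}$, and the product telescopes.

Abbreviate $M_t=M_{W_t}$, $B_t=M_{W_t\cap B}$ and $C_t=M_{W_t\cap C}$. By (8) and (9), the matrices $M_t-B_tC_t$ and, for $s<t$, $C_tB_s-B_sC_t$ have small norm. Let interval subscripts denote products in decreasing order of index, and set $G_t=M_{>t}B_{\le t}C_{\le t}$. Then
$$G_{t-1}-G_t=M_{>t}\Bigl((M_t-B_tC_t)B_{<t}+\sum_{s<t}B_{(s,t]}(C_tB_s-B_sC_t)B_{<s}\Bigr)C_{<t}.$$
By (9), every interval product is itself some $M_S$, so it has norm $O(1/\tau)$ however long it is. Summing over $t$ shows that
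$$G_0-G_p=M_{[k]\setminus\{a\}}-M_BM_{C\setminus\{a\}}$$
has small norm. Evaluating it at $\phi(u^{\{a\}})$ gives $\Delta(u)$. ∎
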